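# A Short Proof of the Optimality of Simplex Random Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Reid et al. (2023) showed that *Simplex Random Features* (SimRFs) minimise the mean square error (MSE) of positive random feature estimates of the Gaussian and softmax kernels among weight-independent geometrical couplings. We give a short, self-contained proof, based on the convexity of $\cosh\sqrt{s}$ and one application of Jensen's inequality. It dispenses with the Hankel transform, Bessel expansion, sum over permutations and Lagrange multipliers of the original argument. It covers any law for the norms and any block of $2\le m\le d+1$ vectors in $\mathbb R^d$, and it identifies all minimisers. We also clarify the role of an isotropy assumption made in the original proof: without it, SimRFs remain optimal on average over rotations of the data, but can be beaten at a prescribed input.

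## 1. Introduction

Random features (RFs) make kernel methods scalable by replacing a kernel with a dot product of randomised embeddings (Rahimi & Recht, 2007). For the Gaussian kernel $K(x,y)=\exp(-\|x-y\|^2/2)$ on $\mathbb R^d$, the *Positive Random Features* (PRFs) of Choromanski et al. (2021) give the estimator

$$
\widehat K(x,y)=c\sum_{i=1}^m e^{w_i^\top v},\qquad v\overset{\rm def}{=}x+y,\qquad c\overset{\rm def}{=}\frac{e^{-\|x\|^2-\|y\|^2}}{m}. \tag{1}
$$

It is unbiased whenever each $w_i$ has law $\mathcal N(0,I_d)$. We write $\mathrm{MSE}(x,y)=\mathbb E[(\widehat K(x,y)-K(x,y))^2]$. The softmax kernel $\exp(x^\top y)$ and its estimator are obtained on multiplying by $\exp((\|x\|^2+\|y\|^2)/2)$. This factor is deterministic and rotation invariant, so every comparison below holds for both kernels.

Unbiasedness involves only the marginal laws, which leaves the dependence between the $w_i$ free to be chosen. Independent sampling gives *IIDRFs*. Making the vectors perpendicular gives *Orthogonal Random Features* (ORFs; Yu et al., 2016). Pointing them at the vertices of a regular simplex gives SimRFs (Reid et al., 2023). All three lie in the following class.

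**Definition 1.1.** Fix a probability law $\mu$ on $(0,\infty)$. A *weight-independent geometrical coupling*, or *coupling* for short, is a family $w_i=r_iu_i$, $1\le i\le m$, such that:

- the norms $r_i$ are i.i.d. with law $\mu$;
- each direction $u_i$ is uniform on the unit sphere;
- $(u_1,\dots,u_m)$ is independent of $(r_1,\dots,r_m)$.

The joint law of the directions is otherwise arbitrary. The coupling is *isotropic* if each sum $w_i+w_j$, $i\neq j$, has a rotation-invariant law.

Gaussian marginals correspond to $\mu=\chi_d$. For general $\mu$ we assume $\mathbb E e^{2w_1^\top v}<\infty$, since otherwise every coupling has infinite MSE. Couplings are always compared at the same $\mu$ and $m$.

The main theorem of Reid et al. (2023, Theorem 3.4) is that, for $m=d$, SimRFs have the least MSE among weight-independent couplings. The couplings they consider are isotropic, as specified in their Appendix A.1. Their proof is brief when all norms are equal, but random norms require a further and much longer argument. This prompts the question: *do random norms need any separate treatment?*

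They do not. Once the norms are averaged out, the error is a sum of values of one increasing convex function, and the elementary argument for equal norms applies directly. Our contributions are the following.

1. In Sec. 3, we prove the optimality theorem in this way. The same argument gives the equality case, all block sizes $2\le m\le d+1$, and a bound for couplings that are not isotropic.
2. In Sec. 4, we show that isotropy cannot be removed from the pointwise statement.

The complete proof of the main theorem is in Appendices A.1 and A.2. It relies on no result from the works we cite.

## 2. Related Work

Yu et al. (2016) introduced ORFs, and their analysis transfers the random rotation from the projection vectors to the data. Choromanski et al. (2021) proved that ORFs improve on IIDRFs for PRFs, using a power series with nonnegative coefficients. We borrow both devices. Rowland et al. (2018) studied optimal couplings as a multi-marginal transport problem, with the error averaged over a family of integrands. Our average over rotations is in the same spirit.

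The closest work is Reid et al. (2023), to whom the SimRF construction and the optimality theorem are due. We know of no other proof of their theorem. Reid et al. (2025) subsequently optimised couplings of the norms, and showed that antithetic sampling is optimal for $m=2$.

It is classical that the regular simplex minimises pair energies on the sphere whose potential is increasing and convex in the inner product. See, for example, the special case proved after Theorem 1.2 of Cohn & Kumar (2007). The argument combines convexity with $\|\sum_i u_i\|^2\ge0$, and Reid et al. (2023, Lemma A.1) use it for equal norms. Our inequality (7) is this same argument. What we add is a direct reduction of the full theorem to it.

The construction in Sec. 4 is a two-sample version of a step of the rearrangement algorithm (Puccetti & Rüschendorf, 2012), which orders one summand oppositely to the sum of the others.

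## 3. Optimality of Simplex Random Features

Let $2\le m\le d+1$, and fix unit vectors $s_1,\dots,s_m\in\mathbb R^d$ with

$$
s_i^\top s_j=-\frac1{m-1}\qquad(i\ne j).
$$

For example, take the vectors $\sqrt{m/(m-1)}\,(e_i-\tfrac1m\mathbf 1)\in\mathbb R^m$ and embed their $(m-1)$-dimensional span isometrically in $\mathbb R^d$. SimRFs are the coupling with $u_i=Rs_i$, where $R$ is Haar distributed on $\mathrm O(d)$. This coupling is isotropic, and for $m=d$ it is the simplex block of Reid et al. (2023). We denote its error by $\mathrm{MSE}_{\rm Sim}$.

### 3.1. The Pair Potential and the Main Theorem

Fix $x,y\in\mathbb R^d$. Let $Q$ be Haar distributed on $\mathrm O(d)$ and independent of the coupling, and let $\xi$ be the first coordinate of $Qv$.

**Definition 3.1.** The *pair potential* is

$$
g(t)\overset{\rm def}{=}\mathbb E\cosh\!\Big(\xi\sqrt{r_1^2+r_2^2+2r_1r_2t}\Big),\qquad -1\le t\le1. \tag{2}
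$$

It does not depend on how the directions are coupled, and we never need to evaluate it. Its role is explained by the following identity, proved in Appendix A.1. Sums over $i\ne j$ run over ordered pairs.

**Lemma 3.2 (MSE is a pair energy).** *There is a constant $C$, the same for all couplings, such that*

$$
\mathbb E_Q\,\mathrm{MSE}(Qx,Qy)=C+c^2\,\mathbb E\sum_{i\ne j}g(u_i^\top u_j). \tag{3}
$$

*For an isotropic coupling, the left side equals $\mathrm{MSE}(x,y)$.*

The function $g$ is increasing and convex because $\cosh\sqrt s$ is. The inner products should therefore be equal and as negative as possible, which describes the simplex. Appendix A.2 makes this precise and gives the main result.

**Theorem 3.3 (Optimality of SimRFs).** *Let $2\le m\le d+1$ and $x,y\in\mathbb R^d$. Every weight-independent geometrical coupling satisfies*

$$
\mathbb E_Q\,\mathrm{MSE}(Qx,Qy)\ \ge\ \mathrm{MSE}_{\rm Sim}(x,y). \tag{4}
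$$

*In particular, every isotropic one satisfies*

$$
\mathrm{MSE}(x,y)\ \ge\ \mathrm{MSE}_{\rm Sim}(x,y). \tag{5}
$$

*If $x+y\ne0$, equality holds in either statement exactly when $u_i^\top u_j=-1/(m-1)$ almost surely for all $i\ne j$.*

Inequality (5) with $m=d$ is the theorem of Reid et al. (2023). The known ranking of the three standard mechanisms (Choromanski et al., 2021; Reid et al., 2023) also follows from (3), with no further calculation.

**Corollary 3.4 (Ranking the mechanisms).** *If $2\le m\le d$ and $x+y\ne0$, then $\mathrm{MSE}_{\rm Sim}<\mathrm{MSE}_{\rm ORF}<\mathrm{MSE}_{\rm IIDRF}$.*

Indeed, all three couplings are isotropic, and $g$ is strictly increasing and strictly convex when $v\neq0$ (Appendix A.2). For independent directions, $u_1^\top u_2$ is nonconstant with mean zero. Hence $g(-\frac1{m-1})<g(0)<\mathbb E\,g(u_1^\top u_2)$.

### 3.2. Comparison with the Original Proof

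The argument in Appendices A.1 and A.2 of Reid et al. (2023) has five stages, of which only the third is needed here.

| Original stage | In this proof |
|---|---|
| Evaluate the cross terms by a Hankel transform and a Bessel series | Replaced by the symmetry of $\xi$, which turns $\exp$ into $\cosh$ |
| Reduce to deterministic angles | Unnecessary, since the bound holds for every realisation of the directions |
| Treat equal norms by Jensen's inequality and a centroid bound | Applied once to $g$, covering every law $\mu$ |
| Treat random norms by summing over $d!$ permutations and applying Jensen's inequality again | Unnecessary, since all pairs share the potential $g$ |
| Form a Lagrangian and solve its stationarity equations | Unnecessary, since monotonicity of $g$ gives the global minimum |

The main saving comes from the order of operations. With the norms held fixed, each pair has its own potential, and symmetry between the pairs has to be restored by hand. Averaging over the norms first preserves both this symmetry and convexity.

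## 4. From Averaged to Pointwise Error: the Role of Isotropy

This section is not needed for Theorem 3.3. It explains why the theorem takes the form it does.

Any coupling whose directions are rotated together by an independent Haar matrix is isotropic. Gaussian marginals alone, however, do not make $w_i+w_j$ rotation invariant. Reid et al. (2023) specify isotropy when deriving their MSE formula but do not repeat it in the statement of their theorem, so one might hope that it is dispensable. In Appendix A.3 we show that it is not.

**Theorem 4.1 (Pointwise optimality needs isotropy).** *Let $m=d\ge3$ and $\mu=\chi_d$, and fix $x,y$ with $x+y\ne0$. There is a weight-independent geometrical coupling, necessarily not isotropic, with $\mathrm{MSE}(x,y)<\mathrm{MSE}_{\rm Sim}(x,y)$.*

By (4), this coupling must do worse than SimRFs at some rotated input $(Qx,Qy)$. Moreover, in the setting of Theorem 4.1, **no coupling is optimal at every input within the unrestricted class**. Such a coupling would strictly beat SimRFs at every $(Qx,Qy)$, contradicting (4). Within that class, (4) shows that SimRFs minimise both the average and the worst-case error over rotations of the data.

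## 5. Conclusion

Averaging over the norms and the orientation of the data turns the PRF error into a pair energy with an increasing convex potential. The optimality of SimRFs then follows from one line of inequalities, for any law of the norms and any block of $2\le m\le d+1$ vectors. SimRFs are optimal at every input among isotropic weight-independent couplings, and on average over rotations among all weight-independent couplings.

## A. Proofs

### A.1. Proof of Lemma 3.2 (MSE Is a Pair Energy)

Expanding the square with (1) gives

$$
\mathrm{MSE}(x,y)=C+c^2\sum_{i\ne j}\mathbb E\,e^{(w_i+w_j)^\top v}, \tag{6}
$$

where $C=K^2-2Kmc\,\mathbb Ee^{w_1^\top v}+mc^2\,\mathbb Ee^{2w_1^\top v}$ and $K=K(x,y)$. Neither $C$ nor $c$ depends on the coupling, and neither changes when $(x,y)$ is replaced by $(Qx,Qy)$. For an isotropic coupling the sum in (6) does not change either, which proves the last assertion.

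For fixed $z\in\mathbb R^d$, the variable $z^\top Qv$ has the law of $\xi\|z\|$, and $\xi$ has the law of $-\xi$. Hence

$$
\mathbb E_Q\,e^{z^\top Qv}=\mathbb E\cosh(\xi\|z\|).
$$

Take $z=w_i+w_j$, so that $\|z\|^2=r_i^2+r_j^2+2r_ir_j\,u_i^\top u_j$. Given the directions, $(r_i,r_j)$ has law $\mu\otimes\mu$. Averaging over $Q$, then the norms, then the directions therefore gives

$$
\mathbb E\,e^{(w_i+w_j)^\top Qv}=\mathbb E\,g(u_i^\top u_j).
$$

The order of integration is immaterial because the integrand is positive. Applying (6) at $(Qx,Qy)$ and averaging over $Q$ yields (3). ∎

### A.2. Proof of Theorem 3.3 (Optimality of SimRFs)

The function $\cosh\sqrt s=\sum_{k\ge0}s^k/(2k)!$ is strictly increasing and strictly convex on $[0,\infty)$. In (2) it is evaluated at $s=\xi^2(r_1^2+r_2^2+2r_1r_2t)$, an affine function of $t$ with slope $2\xi^2r_1r_2\ge0$. So $g$ is nondecreasing and convex. It is finite because, by Cauchy–Schwarz,

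$$
g(1)=\mathbb Ee^{(r_1+r_2)\xi}\le\mathbb Ee^{2r_1\xi}=\mathbb Ee^{2w_1^\top v}<\infty.
$$

Any unit vectors $u_1,\dots,u_m$ satisfy $\sum_{i\ne j}u_i^\top u_j=\|\sum_iu_i\|^2-m$. By Jensen's inequality and monotonicity,

$$
\frac1{m(m-1)}\sum_{i\ne j}g(u_i^\top u_j)\ \ge\ g\!\left(\frac{\|\sum_iu_i\|^2-m}{m(m-1)}\right)\ \ge\ g\!\left(-\frac1{m-1}\right). \tag{7}
$$

SimRFs are isotropic and attain equality throughout (7). Taking expectations and applying Lemma 3.2 proves (4) and (5).

If $v\ne0$, the slope above is almost surely positive, so $g$ is strictly increasing and strictly convex. The first inequality in (7) is then an equality exactly when all the $u_i^\top u_j$, $i\neq j$, coincide. The second is an equality exactly when their mean is $-1/(m-1)$. Equality in expectation holds exactly when both conditions hold almost surely. ∎

### A.3. Proof of Theorem 4.1 (Pointwise Optimality Needs Isotropy)

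Let $h(a)=\mathbb Ee^{r_1a}$ for $a\in\mathbb R$. This function is finite, continuous and strictly increasing, with $h(0)=1$ and $h(a)+h(-a)>2$ for $a\ne0$. For any coupling and $i\ne j$, independence of the norms gives

$$
\mathbb E\,e^{(w_i+w_j)^\top v}=\mathbb E\big[h(v^\top u_i)\,h(v^\top u_j)\big]. \tag{8}
$$

**The coupling.** Draw independent Haar matrices $R,R'\in\mathrm O(d)$. Put

$$
A=h(v^\top Rs_1),\qquad B=\sum_{j=2}^d h(v^\top Rs_j),
$$

define $A',B'$ in the same way from $R'$, and let $\Delta=(A-A')(B-B')$. Set

$$
u_1=\begin{cases}R's_1&\text{if }\Delta>0,\\ Rs_1&\text{otherwise,}\end{cases}\qquad\qquad u_j=Rs_j\quad(j\ge2).
$$

Exchanging $R$ and $R'$ preserves their joint law and the value of $\Delta$. Thus $\mathbb P(R's_1\in E,\ \Delta>0)=\mathbb P(Rs_1\in E,\ \Delta>0)$ for every Borel set $E$, and $u_1$ is uniform. Attaching i.i.d. $\chi_d$ norms, independent of $(R,R')$, gives a coupling in the sense of Definition 1.1.

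**Its error.** Only pairs containing the index $1$ differ from SimRFs. By (6) and (8),

$$
\mathrm{MSE}(x,y)-\mathrm{MSE}_{\rm Sim}(x,y)=2c^2\,\mathbb E\big[(A'-A)B\,\mathbf 1_{\Delta>0}\big]=-c^2\,\mathbb E\big[\Delta\,\mathbf 1_{\Delta>0}\big].
$$

The second equality follows by averaging the middle expression with its image under the exchange of $R$ and $R'$.

**Strictness.** It remains to show that $\mathbb P(\Delta>0)>0$. Since $\Delta$ is continuous and Haar measure has full support, it suffices to find one pair $(R,R')$ with $\Delta>0$. We may prescribe $R^\top v$ and $R'^\top v$ to be any vectors of length $\|v\|$.

The $s_i$ span only $d-1$ dimensions, so choose $R'^\top v$ orthogonal to all of them. Then $A'=1$ and $B'=d-1$.

Choose $R^\top v$ to be a positive multiple of $s_2-s_3+\varepsilon s_1$. At $\varepsilon=0$, its inner products with $s_2$ and $s_3$ are nonzero and opposite, and those with the other $s_i$ vanish. Hence $B>d-1$, and by continuity this persists for small $\varepsilon>0$. For such $\varepsilon$ the inner product with $s_1$ is positive, so $A>1$. Therefore $\Delta>0$. ∎
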